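# How Many Exploration Stages Does Representation Learning in Linear Bandits Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often a shared representation must be retrained in multi-task linear bandits. A player faces $T$ concurrent bandits on $d$-dimensional ellipsoids for $N$ rounds, and their parameters span a $k$-dimensional subspace. We show that with $M$ exploration stages followed by one final batch, the minimax regret is

$$\widetilde\Theta\left(\min\left\{NT,\ kT\sqrt N+d\sqrt{kTN}+dk^{3/2}\sqrt T\left(\frac{NT}{dk^2}\right)^{\frac1{2M}}\right\}\right).$$

We also determine the minimax regret when every task adapts freely to its own rewards and data are pooled across tasks only $M$ times. Both results are tight in all of $d,k,T,N,M$, and polynomial-time algorithms attain them. In particular, about $1+\log(d/k)/\log(N/k^2)$ exploration stages are necessary and sufficient to match a fully adaptive player for every $T$. Training the representation once is optimal for every $T$ only when $N=\widetilde\Omega(d^2)$, the horizon at which each task could already be learned alone.

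## 1 Introduction

A common way to use a shared representation is to train it on data from many tasks, freeze it, and then fit a small model for each task. In a bandit problem, the representation also decides which data are collected next. A rough representation gives better measurements, and these give a better representation. Freezing it after one pass gives up this effect, while every further pass requires the tasks to synchronize. We ask:

<p align="center"><b>How many times must a shared representation be trained, and how much regret does each missing pass cost?</b></p>

We work in the infinite-action model of Yang et al. (2021). There are $T$ tasks with parameters $\theta_t=Bw_t\in\mathbb R^d$, where $B\in\mathbb R^{d\times k}$ is unknown, and each task is played for $N$ rounds. Their Explore-Explore-Then-Commit algorithm, $\mathsf{E^2TC}$, explores once to estimate $B$, explores again to estimate the $w_t$, and then commits. They proved a regret bound of $\widetilde O(kT\sqrt N+d^{1.5}k\sqrt{TN})$ and a lower bound of order

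$$R_\star=kT\sqrt N+d\sqrt{kTN}.$$

Yang et al. (2022) kept the same three stages, changed the estimator, and stated the bound $\widetilde O(R_\star)$.

It is natural to expect that two exploration stages are the right number, one for each factor of $Bw_t$. We show that this fails for short horizons, where sharing a representation matters most. Take $k=2$, $T=d^2$ and $N=\sqrt d$. Every algorithm that pools its data once has regret $\widetilde\Omega(NT)$, whatever estimator it uses. Three exploration stages achieve $\widetilde O(T\sqrt N)$.

**Our Contributions.**

- We give a polynomial-time algorithm $\mathsf{E}^M\mathsf{TC}$ with $M$ exploration stages, and prove that it is minimax optimal up to logarithmic factors among all algorithms with $M+1$ batches (Theorems 1 and 2).
- We prove matching bounds for players who are fully adaptive within each task and pool data $M$ times (Theorems 3 and 4). Both lower bounds allow data-dependent schedules and unlimited computation.
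- We find the number of stages needed to reach $\widetilde O(R_\star)$ at every horizon (Corollary 5). To our knowledge, this gives the first algorithm that attains this rate for all $T$ throughout $k^2\le N\ll d^2$.

**Organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 treats batched players, Section 5 treats locally adaptive players, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

**Multi-task linear bandits.** Hu et al. (2021) obtained $\widetilde O(T\sqrt{dkN}+d\sqrt{kTN})$ for general action sets with a fully adaptive optimistic algorithm. This bound is vacuous when $N\le dk$. Cella et al. (2023) and Lin et al. (2024) studied stochastic contexts, and Duong et al. (2026) studied tasks that arrive one after another.

The closest result is that of Yang et al. (2022), whose bound $\widetilde O(R_\star)$ is stated with no condition on $N$. Their perturbation step uses a noise level that is valid for $T=O(d)$. Their algorithm pools data once, so Theorem 4 shows that a guarantee of this form needs a restriction on the parameters. (They normalize $\|\theta_t\|=1$. Our hard instances have norms in $[1/2,1]$, as Yang et al. (2021) allow.)

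**Limited adaptivity.** For a single task, $O(\log\log N)$ batches suffice in the standard stochastic models (Perchet et al., 2016; Gao et al., 2019; Ruan et al., 2021). The finite-action algorithm of Yang et al. (2021) uses the same number. Section 5 gives multi-task problems that need $\Theta(\log N)$. Our pooling model follows work on collaborative best-arm identification, such as Tao et al. (2019).

**Subspace estimation.** With passive data, the minimax error of a shared subspace has a second-order term that dominates when tasks are many and short (Cai and Zhang, 2018; Niu et al., 2024). Our rate for one pooling is the bandit counterpart of that term.

Adaptive measurements are known to save a factor of $d$ in several quadratic problems (Huang et al., 2021; Lattimore and Hao, 2021; Saad-Falcon et al., 2025). Like the algorithm of Huang et al., ours is a noisy power method (Hardt and Price, 2014). It uses oversampling as in Halko et al. (2011).

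The idea of proving that overlap with a planted signal grows at most geometrically appears in Simchowitz et al. (2018) for matrix-vector queries, and in Kacham and Woodruff (2023) for matrix sensing. Those models limit the number of queries, and their bounds do not give the rates here. Our proof instead combines the integration by parts behind the van Trees inequality (Gill and Levit, 1995) with the elliptical potential (Abbasi-Yadkori et al., 2011). One sampling step is in the spirit of the pinning lemma of Montanari (2008).

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Let $L=\log(dNT)$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants, and $c,C$ denote constants that may change between lines. A tilde hides powers of $L$. For a matrix $X$, $\mathrm{orth}(X)$ is a matrix of the same size whose columns are an orthonormal basis of the column space of $X$, padded with zero columns.

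**Problem Setup.** Throughout, $2\le k\le\min\{d,T\}/2$ and $M\ge1$. In round $s\in[N]$ the player picks $a_{s,t}\in\mathcal A_t$ for every $t\in[T]$ and then sees $r_{s,t}=\langle a_{s,t},\theta_t\rangle+\varepsilon_{s,t}$. The noise variables are centered, 1-sub-Gaussian, and independent of each other and of the player's random seed. The regret is

$$\mathrm{Reg}=\sum_{s=1}^N\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}\langle a,\theta_t\rangle-\langle a_{s,t},\theta_t\rangle\Big).$$

The player splits time into $M+1$ epochs with endpoints $0=\tau_0\le\tau_1\le\dots\le\tau_{M+1}=N$. The endpoint $\tau_j$ may depend on the seed and on all rewards up to round $\tau_{j-1}$. We consider two classes of algorithms.

- In an **$M$-stage batched algorithm**, the actions in epoch $j$ depend only on the seed and the rewards up to round $\tau_{j-1}$.
- In an **$M$-pooling algorithm**, the action in task $t$ may also depend on all earlier rewards of task $t$.

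For example, $\mathsf{E^2TC}$ is both a 2-stage batched algorithm and a 1-pooling algorithm.

**Assumptions.** We use the infinite-action assumptions of Yang et al. (2021), with the scale fixed and the upper bounds made explicit. Let $\Theta=[\theta_1,\dots,\theta_T]$.

**Assumption 1.** $\Theta=BW$, where $B\in\mathbb R^{d\times k}$ has orthonormal columns.

**Assumption 2.** $\mathcal A_t=\{a:a^\top Q_t^{-1}a\le1\}$, where $Q_t$ is known and $I\preceq Q_t\preceq\rho I$.

**Assumption 3.** $\lambda_{\min}(WW^\top/T)\ge\nu/k$.

**Assumption 4.** $\omega\le\|\theta_t\|\le1$ for every $t$.

Our upper bounds hold for all positive constants $\rho,\nu,\omega$, and their hidden constants depend on these. Our lower bounds use the unit ball, standard Gaussian noise, $\nu=1/512$ and $\omega=1/2$.

## 4 Main Results for the Batched Setting

Define

$$n_*=\frac{dk^{3/2}}{\sqrt T},\qquad \Delta^{\rm b}_M=Tn_*\left(\frac{Ndk}{n_*^2}\right)^{\frac1{2M}}=dk^{3/2}\sqrt T\left(\frac{NT}{dk^2}\right)^{\frac1{2M}}.$$

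Each stage of Algorithm 1 measures every task along the current representation and along random directions. It then regresses the second set of measurements on the first, across tasks. Every occurrence of $\Gamma$ is a fresh standard Gaussian matrix. These perturbations let us handle any sub-Gaussian noise.

> **Algorithm 1: $\mathsf E^M\mathsf{TC}$**
>
> **Input:** a width $p$ and a multiple $n$ of $p$.
>
> Set $U_0=\mathrm{orth}(\Gamma)\in\mathbb R^{d\times p}$. For $j=1,\dots,M$:
>
> 1. In every task, play each column of $U_{j-1}$ for $n/p$ rounds. Let $A\in\mathbb R^{T\times p}$ hold the average rewards.
> 2. In every task, play $n$ independent uniform actions from $\{\pm d^{-1/2}\}^d$. Let $Y\in\mathbb R^{d\times T}$ have columns $\frac dn\sum_s r_{s,t}a_{s,t}$, summed over these rounds.
> 3. Set $V_j=\mathrm{orth}(A+\sqrt{p/n}\,\Gamma)$ and $U_j=\mathrm{orth}(YV_j+\sqrt{Ld/n}\,\Gamma)$.
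>
> **Commit:** with the last $Y$, set $\widehat\Theta=YV_MV_M^\top$. In all remaining rounds play $\arg\max_{a\in\mathcal A_t}\langle a,\widehat\theta_t\rangle$.

**Theorem 1 (Regret of Algorithm 1).** *Under Assumptions 1–4, Algorithm 1 with $\min\{M,\lceil L\rceil\}$ stages and the parameters of Appendix A satisfies*

$$\mathbb E[\mathrm{Reg}]\lesssim L^3\min\{NT,\ R_\star+\Delta_M^{\rm b}\}.$$

The new term has the following informal explanation. A random subspace has squared overlap about $k/d$ with $B$. Each stage multiplies this overlap by about $(n/n_*)^2$ until it is of constant order. The last stage uses a subspace that has been improved $M-1$ times, so it estimates $w_t$ with squared error about $\frac{dk}{n}(n_*/n)^{2M-2}$. Balancing $N$ times this error against the exploration cost $n$ gives $\Delta_M^{\rm b}/T$.

No batched algorithm does better.

**Theorem 2 (Lower Bound for the Batched Setting).** *For every $M$-stage batched algorithm there is an instance satisfying Assumptions 1–4 on which*

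$$\mathbb E[\mathrm{Reg}]\gtrsim L^{-2}\min\{NT,\ R_\star+\Delta_M^{\rm b}\}.$$

The main difficulty is the dependence on $k$. A player can concentrate on one direction of the representation and learn it faster, so tracking the best direction would lose powers of $k$. We track the determinant of the information that the actions carry about the $w_t$. We show that its $k$-th root grows by a factor of at most $\widetilde O(1+n^2/n_*^2)$ per epoch. The proof is in Appendices B–D.

## 5 Extension to the Locally Adaptive Setting

Updating one task is often cheap compared with retraining a shared model. We therefore also consider $M$-pooling algorithms. Define

$$\Delta^{\rm p}_M=Tn_*\left(\frac{Nd}{kn_*}\right)^{\frac1{2M+1}}=dk^{3/2}\sqrt T\left(\frac{N\sqrt T}{k^{5/2}}\right)^{\frac1{2M+1}}.$$

> **Algorithm 2.** Run the $M$ stages of Algorithm 1. Repeat step 1 with $U_M$, set $\widehat\Theta=U_MA^\top$, and commit as before.

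The last estimate needs no pooling, because $\widehat\theta_t$ uses only $U_M$ and the rewards of task $t$.

**Theorem 3 (Regret of Algorithm 2).** *Under Assumptions 1–4, Algorithm 2 with $\min\{M,\lceil L\rceil\}$ stages and the parameters of Appendix A satisfies*

$$\mathbb E[\mathrm{Reg}]\lesssim L^3\min\{NT,\ R_\star+\Delta_M^{\rm p}\}.$$

**Theorem 4 (Lower Bound for the Locally Adaptive Setting).** *For every $M$-pooling algorithm there is an instance satisfying Assumptions 1–4 on which*

$$\mathbb E[\mathrm{Reg}]\gtrsim L^{-2}\min\{NT,\ R_\star+\Delta_M^{\rm p}\}.$$

The two families of rates interlace. The first few are as follows.

| Player | Additional term | At most $R_\star$ for all $T$ when |
|---|---|---|
| 1 stage | $T\sqrt{dkN}$ | (no horizon suffices if $d\gg k$) |
| 1 pooling | $d(kT)^{2/3}N^{1/3}$ | $N\ge d^2$ |
| 2 stages | $k(dT)^{3/4}N^{1/4}$ | $N\ge dk$ |
| 2 poolings | $dkT^{3/5}N^{1/5}$ | $N\ge d^{2/3}k^{4/3}$ |
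| 3 stages | $d^{5/6}k^{7/6}T^{2/3}N^{1/6}$ | $N\ge d^{1/2}k^{3/2}$ |

With one pooling, the regret is $\widetilde\Omega(NT)$ whenever $N\sqrt T\le d^{1.5}k$. Thus the quantity $d^{1.5}k$ from the bound for $\mathsf{E^2TC}$ also marks a barrier for every method that trains its representation once.

**Corollary 5 (Number of Stages).** *Let $x=d/k$ and $y=N/k^2>1$. Set $b=1$ for batched algorithms and $b=1/2$ for pooling algorithms. If*

$$M\ge b+\frac{\log x}{\log y},$$

*then regret $\widetilde O(R_\star)$ is attainable for every $T$. Conversely, for any $M$ and $T=\lceil d^2/k\rceil$, every algorithm in the class has worst-case regret*

$$\widetilde\Omega\left(R_\star\cdot\min\left\{\sqrt y,\ \big(x/y^{M-b}\big)^{1/(2M+2-2b)}\right\}\right).$$

Suppose that $k\le d^{0.99}$ and $N=k^2(d/k)^a$ for a fixed $a>0$. Then the required numbers are exactly $\lceil1+1/a\rceil$ stages and $\lceil1/2+1/a\rceil$ poolings. Any smaller $M\ge1$ loses a power of $d$.

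The number can also grow without bound. Take $k=2$, $d=\lceil N^{\log N}\rceil$ and $T=d^2$. If $2M+1\le\log N$, then $\Delta_M^{\rm p}\ge NT$, so the regret is $\widetilde\Omega(NT)$. With $O(\log N)$ stages it is $\widetilde O(T\sqrt N)$.

## 6 Conclusion

We determined, up to logarithmic factors, the minimax regret of multi-task linear bandits on ellipsoids for every number of batches and every number of poolings. The optimal number of passes over the representation grows as the tasks become shorter. Two questions remain.

**Unequal Tasks.** Without Assumptions 3 and 4, some directions and some tasks may be much weaker than others. The best schedule may then explore different tasks for different lengths of time.

**Logarithmic Factors.** Our upper and lower bounds differ by $L^5$. Removing this gap would determine the number of stages when $N/k^2$ is polylogarithmic.

## Appendix A: Proofs of Theorems 1 and 3

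We use two standard facts.

**(F1)** Suppose $F\in\mathbb R^{m\times p}$ and $u^\top Fv$ is centered and $\gamma$-sub-Gaussian for all unit $u,v$. Then $\|F\|^2\lesssim\gamma^2(m+p)$ with probability at least $1-2e^{-(m+p)}$. This is the net argument of Vershynin (2018, Section 4.4).

**(F2)** For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**Lemma 1.** *Let $O\in\mathbb R^{m\times k}$ have orthonormal columns, and let $X\in\mathbb R^{k\times p}$ have rank $k$, with $p\ge10k$. Suppose $u^\top Ev$ is centered and $C\gamma$-sub-Gaussian for all unit $u,v$, and $\Gamma$ is independent of $E$. Let $P$ project onto the column space of $OX+E+\gamma\Gamma$. With probability at least $1-Ce^{-cp}$,*

$$(O^\top PO)^{-1}\preceq I+C\gamma^2(m+p)(XX^\top)^{-1}.$$

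*If instead $X=0$ and $E=0$, then $(O^\top PO)^{-1}\preceq C(1+m/p)I$ with the same probability.*

*Proof.* Put $F=E+\gamma\Gamma$ and $\widetilde X=X+O^\top F$. By (F1), $\|F\|^2\lesssim\gamma^2(m+p)$ and $\|O^\top F\|^2\lesssim\gamma^2p$.

Condition on $E$. The kernel of $X+O^\top E$ has dimension at least $p-k$, and on this kernel $\widetilde X$ acts as $\gamma$ times a standard Gaussian matrix. By (F2), $\widetilde X\widetilde X^\top\succeq c\gamma^2pI$. Hence

$$XX^\top\preceq2\widetilde X\widetilde X^\top+2\|O^\top F\|^2I\preceq C\widetilde X\widetilde X^\top.$$

Let $\widetilde X^+$ be the pseudoinverse. The columns of

$$K=(OX+F)\widetilde X^+=O+(I-OO^\top)F\widetilde X^+$$

lie in the range of $P$, and $O^\top K=I$. Therefore $O^\top PO\succeq O^\top K(K^\top K)^{-1}K^\top O=(K^\top K)^{-1}$. Both claims follow from $K^\top K\preceq I+\|F\|^2(\widetilde X\widetilde X^\top)^{-1}$. ∎

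The next lemma is the curvature bound of Rusmevichientong and Tsitsiklis (2010).

**Lemma 2.** *A greedy action for $\widehat\theta_t$ has instantaneous regret at most $2\rho\|\widehat\theta_t-\theta_t\|^2/\omega$.*

*Proof.* Let $u=Q_t^{1/2}\theta_t$ and $v=Q_t^{1/2}\widehat\theta_t$. If $v\ne0$, the regret is

$$\frac{\|u\|}2\left\|\frac u{\|u\|}-\frac v{\|v\|}\right\|^2\le\frac{2\|u-v\|^2}{\|u\|}.$$

If $v=0$, the regret is at most $2\|u\|$, which is the same bound. ∎

**Proof of Theorems 1 and 3.** Write $\Delta_M$ for $\Delta_M^{\rm b}$ or $\Delta_M^{\rm p}$, as appropriate.

*Parameters.* The regret is always $O(NT)$, and $R_\star\ge NT$ if $N<k^2$. So assume $N\ge k^2$. Then $\Delta_{\lceil L\rceil}\lesssim Tn_*\le R_\star$, and it suffices to treat $M\le\lceil L\rceil$.

Let $\bar n=(R_\star+\Delta_M)/T$ and $p=\lceil C_1(k+L)\rceil$. Let $n$ be the least multiple of $p$ above $C_2L^2\bar n$. We choose $C_1$ large and then $C_2$ large. We must show that $\mathbb E[\mathrm{Reg}]\lesssim L^3T\bar n$.

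This is trivial if $(2M+1)n>N$. Otherwise $\bar n\le N$, and with $\eta=(n_*/\bar n)^2$ we have

$$k^2\le\frac{\bar n^2}N,\qquad\frac{d^2k}T\le\frac{\bar n^2}N,\qquad\eta\le\frac{\bar n^2}{N^2}\le1.\tag{1}$$

The third inequality follows by multiplying the first two. Exploration costs $O(MnT)=O(L^3T\bar n)$. By Lemma 2, it remains to bound $\|\widehat\Theta-\Theta\|_F^2$ by $O(LT\bar n/N)$.

*Noise.* In stage $j$, we have $A=\Theta^\top U_{j-1}+E$, where the entries of $E$ are independent and $\sqrt{p/n}$-sub-Gaussian.

Condition on the reward noise in all executions of step 2. With probability $1-O(1/(NT))$ it is bounded by $3\sqrt L$. Write $Y=\Theta+Z$. The actions in step 2 are symmetric, so $Z$ remains centered under this conditioning. For unit $u$, the variables $r_{s,t}\langle\sqrt d\,a_{s,t},u\rangle$ are independent with sub-Gaussian norm $O(\sqrt L)$. Thus $u^\top Zv$ is $C\sqrt{Ld/n}$-sub-Gaussian for unit $u,v$. Moreover, $Z$ is independent of $V_j$.

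Lemma 1 therefore applies to both updates in step 3. All the applications of Lemma 1 and (F1) below succeed with probability $1-O(1/(NT))$, so failures add $O(1)$ to the expected regret.

*Recursion.* Take a singular value decomposition $\Theta=B\Sigma O^\top$. Then $\Sigma^2\succeq\mu I$ with $\mu=\nu T/k$. Set

$$\alpha=\frac{Cp(T+p)}n\le\frac{\nu kT}{2\bar n},\qquad\beta=\frac{CLd(d+p)}n\le\frac{\nu d^2}{\bar n},$$

where the inequalities hold for large $C_2$.

Suppose $(B^\top U_{j-1}U_{j-1}^\top B)^{-1}\preceq h_{j-1}I$. Lemma 1 gives this for $j=1$ with $h_0=Cd/k$. Apply the lemma with $X=\Sigma B^\top U_{j-1}$ and then with $X=\Sigma O^\top V_j$. We obtain

$$(O^\top V_jV_j^\top O)^{-1}\preceq I+\alpha h_{j-1}\Sigma^{-2},\tag{2}$$

$$(B^\top U_jU_j^\top B)^{-1}\preceq I+\beta(1+\alpha h_{j-1}/\mu)\Sigma^{-2}.\tag{3}$$

By (1), $\beta/\mu\le1$, and also $\alpha\beta/\mu^2\le\eta/2$. So we may take $h_j=2+\eta h_{j-1}/2$, which gives

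$$h_j\le4+C(d/k)\eta^j.$$

*Algorithm 1.* Use (2), the inequality $I-K\preceq K^{-1}-I$ for $K\succ0$, and the bound $\|ZV_M\|^2\le\beta$ from (F1):

$$\begin{aligned}\|\widehat\Theta-\Theta\|_F^2&=\|\Theta(I-V_MV_M^\top)\|_F^2+\|ZV_M\|_F^2\\&\le k\alpha h_{M-1}+p\beta\lesssim\frac{k^2T+dkT\eta^{M-1}+Ld^2k}{\bar n}.\end{aligned}$$

The inequality $\bar n\ge\Delta^{\rm b}_M/T$ says that $dk\eta^{M-1}\le\bar n^2/N$. With (1), the error is $O(LT\bar n/N)$.

*Algorithm 2.* The noise in the final measurement contributes at most $Tp^2/n\lesssim Tk^2/\bar n$ in expectation. By (3), the rest of the error is

$$\|(I-U_MU_M^\top)\Theta\|_F^2\le k\beta\Big(1+\frac{\alpha h_{M-1}}\mu\Big)\lesssim\frac{d^2k}{\bar n}+T\eta+T\frac dk\eta^M.$$

The inequality $\bar n\ge\Delta_M^{\rm p}/T$ says that $(d/k)\eta^M\le\bar n/N$. With (1), the error is $O(T\bar n/N)$. ∎

## Appendix B: The First Two Terms of the Lower Bounds

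From now on the action sets are unit balls and the noise is standard Gaussian. If $\|\theta\|\ge1/2$ and $\|a\|\le1$, then

$$\|\theta\|-\langle a,\theta\rangle\ge\tfrac14\big\|a-\theta/\|\theta\|\big\|^2.\tag{4}$$

The next lemma is the lower bound of Yang et al. (2021), truncated at $NT$. We include a proof that covers short horizons.

**Lemma 3.** *Every algorithm has worst-case expected regret $\gtrsim\min\{NT,R_\star\}$.*

*Proof.* Suppose a group of tasks, with $N'$ pulls in total, shares the parameter

$$\theta=\tfrac12e_i+\delta\sum_{l\in J}b_le_l,\qquad\delta^2=\tfrac1{16}\min\{1/|J|,1/\sqrt{N'}\}.$$

Here $i\notin J$, and the $b_l$ are independent uniform signs, independent of the other tasks. Let $\delta'=\delta/\|\theta\|\in[\delta,2\delta]$ and $Y_l=\sum(a_l-\delta'b_l)^2$, summed over the group's pulls. By (4), the group's regret is at least $\frac14\sum_lY_l$.

Fix all signs except $b_l$, and let $\mathbb E_\pm$ correspond to $b_l=\pm1$. Suppose $\mathbb E_+Y_l+\mathbb E_-Y_l\le N'\delta'^2/4$. Then $\mathbb E_+\sum a_l^2\le3N'\delta'^2$. The KL divergence between the two laws is thus at most $24N'\delta^4\le1/2$, so their total variation distance is at most $1/2$. But $b_l\sum a_l\le0$ implies $Y_l\ge N'\delta'^2$. Hence $\mathbb E_+Y_l+\mathbb E_-Y_l\ge N'\delta'^2/2$, a contradiction. It follows that the group's Bayes regret is $\gtrsim\min\{N',|J|\sqrt{N'}\}$.

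We apply this to two priors.

1. For each $i\le k$, give $\lfloor T/(2k)\rfloor$ tasks the parameter $e_i/2$. Make every other task its own group, with $i=1$ and $J=\{2,\dots,k\}$. The regret is $\gtrsim\min\{NT,kT\sqrt N\}$.
2. Form $k$ groups of size at least $T/(2k)$, with $i=1,\dots,k$ and $J=\{k+1,\dots,d\}$. The regret is $\gtrsim\min\{NT,d\sqrt{kTN}\}$.

In both cases $\Theta$ has rank $k$, and its $k$-th squared singular value is at least $T/(16k)$. ∎

## Appendix C: Growth of Information Across Epochs

### C.1 The prior

Let $D=d-1$, $q=k-1$ and $\sigma^2=1/(64Dq)$. Let $G\in\mathbb R^{D\times q}$ be standard Gaussian. Independently, draw $z_1,\dots,z_T\in\mathbb R^q$ i.i.d. from the density

$$\pi(z)\propto\kappa(z)^{4q-1},\qquad\kappa(z)=\big(1-\|z\|^2/(8q)\big)_+.$$

Set $\theta_t=(1/2,\ \sigma Gz_t)$.

The density $\pi$ is continuously differentiable, and $\kappa(z)$ has the law $\mathrm{Beta}(4q,q/2)$. So $\mathbb E\kappa=8/9$ and $\mathbb E\kappa^{-2}\le2$. Direct calculation gives

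$$\nabla(\kappa\pi)=-z\pi,\qquad\|z\|^2\le8q,\qquad\mathbb Ezz^\top=\tfrac89I,\qquad\mathbb E\|\nabla\log\pi(z)\|^2\le16q.\tag{5}$$

Fix an algorithm and write its actions as $a_{s,t}=(a^0_{s,t},x_{s,t})$ with $x_{s,t}\in\mathbb R^D$. Subtracting the known term $a^0_{s,t}/2$ leaves the observation

$$y_{s,t}=\sigma x_{s,t}^\top Gz_t+\varepsilon_{s,t}.$$

All expectations below include the prior.

### C.2 Integration by parts

A *view* is a random set $\mathcal V$ of pairs $(s,t)$ with the following property. The seed and the observations in $\mathcal V$ from rounds before $s$ determine whether $(s,t)\in\mathcal V$, and if so, they determine $a_{s,t}$. The *transcript* of $\mathcal V$ consists of the seed and the observations in $\mathcal V$. For a given view, define

$$\xi_t=\sum_{s:(s,t)\in\mathcal V}\varepsilon_{s,t}x_{s,t},\qquad V_t=\sum_{s:(s,t)\in\mathcal V}x_{s,t}x_{s,t}^\top,\qquad S_t=\sigma^2\kappa(z_t)(\xi_t\xi_t^\top-V_t)G.$$

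Derivatives are taken with the transcript held fixed. The fields below are functions of $G$, $z=(z_t)_t$ and the transcript. Each is smooth in the differentiated variable and is bounded, with its derivative, by a polynomial in $\|G\|$.

**Lemma 4.** *For a field $f\in\mathbb R^q$,*

$$\mathbb E\,\mathrm{div}_{z_t}f=-\mathbb E\langle\nabla\log\pi(z_t)+\sigma G^\top\xi_t,\ f\rangle.\tag{6}$$

*For a fixed $\mathcal I\subseteq[T]$ and a field $F\in\mathbb R^{D\times q}$ that does not depend on $(z_t)_{t\notin\mathcal I}$,*

$$\mathbb E\,\mathrm{div}_GF=\mathbb E\Big\langle G-\sum_{t\notin\mathcal I}S_t-\sigma\sum_{t\in\mathcal I}\xi_tz_t^\top,\ F\Big\rangle.\tag{7}$$

*Proof.* Pad the transcript with independent standard normals at the pairs outside $\mathcal V$. As a function of $(G,z)$, the joint density given the seed is proportional to

$$e^{-\|G\|_F^2/2}\prod_t\pi(z_t)\prod_{(s,t)\in\mathcal V}e^{-(y_{s,t}-\sigma x_{s,t}^\top Gz_t)^2/2}.$$

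Its logarithmic gradients are $\nabla\log\pi(z_t)+\sigma G^\top\xi_t$ in $z_t$, and $-G+\sigma\sum_t\xi_tz_t^\top$ in $G$. Integration by parts gives (6), and gives (7) with $\mathcal I=[T]$.

For $t\notin\mathcal I$, integrate by parts again in $z_t$. Using $z\pi=-\nabla(\kappa\pi)$ and $\partial\xi_t/\partial z_t=-\sigma V_tG$, we get

$$\sigma\mathbb E[z_t^\top F^\top\xi_t]=\sigma^2\mathbb E\big[\kappa(z_t)\big(\xi_t^\top FG^\top\xi_t-\mathrm{tr}(F^\top V_tG)\big)\big]=\mathbb E\langle S_t,F\rangle.\qquad\blacksquare$$

Fix an integer $n\in[1,N]$ and let $n_j=\min\{\tau_j,n\}$. The set $\mathcal V_j=\{(s,t):s\le n_j\}$ is a view. Denote its quantities by $\xi_{j,t},V_{j,t},S_{j,t}$, and set

$$\bar V_j=\frac1T\sum_tV_{j,t},\qquad K_j=G^\top\bar V_jG,\qquad H_j=(nI+K_j)^{-1}.$$

Note that $\mathrm{tr}\,\bar V_j\le n$.

We will apply (7) in views containing $\mathcal V_j$, to fields $F=XH$ with $H=(\lambda I+K_j)^{-1}$ and $\lambda\ge n$. The derivative of $H$ in a direction $E$ is $-H(E^\top\bar V_jG+G^\top\bar V_jE)H$. The linear maps $E\mapsto A_1EA_2$ and $E\mapsto A_1E^\top A_2$ have traces $\mathrm{tr}A_1\,\mathrm{tr}A_2$ and $\langle A_1,A_2\rangle$. So differentiating $H$ contributes $-\langle\Upsilon,F\rangle$ to the divergence, where

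$$\Upsilon=\bar V_jG\big((\mathrm{tr}H)I+H\big).$$

Write $\mathrm{div}^0$ for the divergence in $G$ with $H$ treated as constant. Then (7) becomes

$$\mathbb E\,\mathrm{div}^0(XH)=\mathbb E\Big\langle G+\Upsilon-\sum_{t\notin\mathcal I}S_t-\sigma\sum_{t\in\mathcal I}\xi_tz_t^\top,\ XH\Big\rangle.\tag{8}$$

Since $\|\bar V_j^{1/2}\|_F\le\sqrt n$ and $\|\bar V_j^{1/2}GH^{1/2}\|\le1$,

$$\|\Upsilon H^{1/2}\|_F\le2q\sqrt n/\lambda.\tag{9}$$

### C.3 The size of the score

**Lemma 5.** *Let $0\le j\le M$, and let $J_1,\dots,J_m$ be fixed disjoint sets of tasks. Conditionally on any value of $z$,*

$$\frac1T\sum_t\mathbb E\|H_j^{1/2}G^\top\xi_{j,t}\|^2\lesssim qL,\qquad\sum_{i=1}^m\mathbb E\Big\|\sum_{t\in J_i}S_{j,t}H_j^{1/2}\Big\|_F^2\lesssim\sigma^4TnqL^2.$$

*Proof.* Condition also on $G$, and replace $x_{s,t}$ by zero for $s>n_j$. A superscript $(s)$ denotes a quantity computed from the first $s$ rounds. The matrices $\Psi_s=GH^{(s)}G^\top$ are nonincreasing in $s$, and $\Psi_s$ is determined before the noise of round $s$. Concavity of $\log\det$ gives, on every sample path,

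$$\sum_{s\le n}\sum_tx_{s,t}^\top\Psi_sx_{s,t}=T\sum_{s\le n}\mathrm{tr}\big(H^{(s)}(K^{(s)}-K^{(s-1)})\big)\le T\log\det(I+K_j/n)\le T\Phi,\tag{10}$$

where $\Phi=q\log(1+\|G\|^2)$. Note that $\mathbb E\Phi\lesssim qL$.

Expanding one round at a time and using $\Psi_s\preceq\Psi_{s-1}$, we get

$$\sum_t\mathbb E\big[\xi_t^{(s)\top}\Psi_s\xi_t^{(s)}\big]\le T\Phi\qquad\text{for all }s\le n.\tag{11}$$

This proves the first claim.

For the second, write $x=x_{s,t}$, $\xi=\xi_t^{(s-1)}$ and $\varepsilon=\varepsilon_{s,t}$. In round $s$, the matrix $\xi_t\xi_t^\top-V_t$ changes by

$$\varepsilon(x\xi^\top+\xi x^\top)+(\varepsilon^2-1)xx^\top.$$

Given the past, these increments are centered and independent across tasks. The same expansion, with $\kappa\le1$, bounds the left side of the second claim by

$$2\sigma^4\sum_{s,t}\mathbb E\big[\xi^\top\Psi_s\xi+(\|\xi\|^2+1)\,x^\top\Psi_sx\big]\le2\sigma^4T\Phi\Big(n+1+\mathbb E\max_{s,t}\|\xi_t^{(s)}\|^2\Big).$$

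The last step uses (10) and (11).

For $\|x\|\le1$ and $0<a<1/2$, a Gaussian integral gives

$$\mathbb E_\varepsilon e^{a\|\xi+\varepsilon x\|^2}\le(1-2a)^{-1/2}e^{a\|\xi\|^2/(1-2a)}.$$

Hence $(n+s)^{-1/2}\exp\big(\|\xi_t^{(s)}\|^2/(2(n+s))\big)$ is a supermartingale. So $\mathbb E\exp(\|\xi_t^{(s)}\|^2/(4n))\le\sqrt2$ for $s\le n$, and $\mathbb E\max_{s,t}\|\xi_t^{(s)}\|^2\lesssim nL$. Averaging over $G$ completes the proof. ∎

### C.4 The determinant

Let $g=1+L^2n^2/n_*^2$. Set $g_0=1$ and $g_j=g$ for $j\ge1$.

**Lemma 6.** *Let $0\le j<M$ and fix $\mathcal I\subseteq[T]$ with $|\mathcal I|\le q$. Assume that $\mathcal I=\emptyset$ or $n\le dk$. Let $P$ be an orthogonal projector of rank at most $q$ that is determined by the transcript of*

$$\mathcal V_j\cup\{(s,t):t\in\mathcal I,\ s\le n_{j+1}\}.$$

*Then $\mathbb E\,\mathrm{tr}(PGH_jG^\top)\lesssim q^2g_j/n$.*

*Proof.* The displayed set is a view, because within an epoch a task uses no new rewards from other tasks.

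Apply (8) with $X=PG$ and $H=H_j$. Here $\mathrm{div}^0(XH)=\mathrm{tr}P\,\mathrm{tr}H\le q^2/n$. The quantity to bound is $u=\mathbb E\langle G,XH\rangle=\mathbb E\|XH^{1/2}\|_F^2$. By Cauchy–Schwarz, $u\le q^2/n+\sqrt{uv}$, where

$$v=\mathbb E\Big\|\Big(\Upsilon-\sum_{t\notin\mathcal I}S_{j,t}-\sigma\sum_{t\in\mathcal I}\xi_tz_t^\top\Big)H^{1/2}\Big\|_F^2.$$

We bound the three parts of $v$ separately.

- By (9), the first contributes $O(q^2/n)$.
- The second vanishes for $j=0$. Otherwise Lemma 5 bounds it by $C\sigma^4TnqL^2\lesssim q^2g/n$.
- The third vanishes if $\mathcal I=\emptyset$. Otherwise, orthogonality of martingale increments gives $\mathbb E\|\sum_{t\in\mathcal I}\xi_tz_t^\top\|_F^2\le8q^2n$. Since $\|H\|\le1/n$, this part contributes $O(\sigma^2q^2)$, which is $O(q^2/n)$ for $n\le dk$.

Thus $u\le2q^2/n+v\lesssim q^2g_j/n$. ∎

**Lemma 7.** *Suppose the algorithm is batched, or it is a pooling algorithm and $n\le dk$. There is a universal $C_3\ge1$ such that, with probability at least $0.9$,*

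$$\det(I+K_M/n)^{1/q}\le C_3(C_3g)^{M-1}.$$

*Proof.* Fix $j<M$, and let $\Sigma=\bar V_{j+1}-\bar V_j$ and $\Psi=GH_jG^\top$. The matrix $\Sigma$ may depend on new rewards from every task. We control it through a sample of $q$ actions.

*Sampling.* Draw $(s_i,t_i)$, $i\in[q]$, uniformly from $[n]\times[T]$, independently of each other and of everything else. Put $v_i=x_{s_i,t_i}\mathbf 1\{n_j<s_i\le n_{j+1}\}$. Given the instance and the whole run, these vectors are i.i.d. with second moment $\Sigma/n$.

Let $P_i$ project onto the span of $v_1,\dots,v_i$, with $P_0=0$. Given the sampled indices, Lemma 6 applies to $P_q$. We take $\mathcal I=\emptyset$ in the batched case and $\mathcal I=\{t_1,\dots,t_q\}$ in the pooling case.

The vectors $\tilde v_i=(I-P_{i-1})v_i$ are orthogonal and have norm at most one, so $\sum_i\tilde v_i\tilde v_i^\top\preceq P_q$. Let $P=P_{i-1}$ for an independent uniform $i\in[q]$, and let $P^\perp=I-P$. Then

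$$\mathbb E\,\mathrm{tr}(\Psi P^\perp\Sigma P^\perp)=\frac nq\sum_{i=1}^q\mathbb E\,\tilde v_i^\top\Psi\tilde v_i\le\frac nq\,\mathbb E\,\mathrm{tr}(\Psi P_q).$$

Since also $P\preceq P_q$, the matrix $\Sigma'=\frac nqP+P^\perp\Sigma P^\perp$ satisfies

$$\mathbb E\,\mathrm{tr}(\Psi\Sigma')\lesssim qg_j.\tag{12}$$

*Comparing determinants.* Let $A=(I+\frac qnP\Sigma P)^{1/2}$. This matrix commutes with $\Sigma'$, and

$$A\succeq I,\qquad\det A^2\le e^q,\qquad\Sigma\preceq2P\Sigma P+2P^\perp\Sigma P^\perp\preceq2A\Sigma'A.$$

Using Sylvester's determinant identity,

$$\begin{aligned}\frac{\det(nI+K_{j+1})}{\det(nI+K_j)}&=\det\big(I+H_j^{1/2}G^\top\Sigma GH_j^{1/2}\big)\\&\le\det\big(I+2A\Sigma'^{1/2}\Psi\Sigma'^{1/2}A\big)\\&\le\det(A^2)\det\big(I+2\Sigma'^{1/2}\Psi\Sigma'^{1/2}\big)\le\chi_j^{\,q},\end{aligned}$$

where $\chi_j=e\,(1+2\,\mathrm{tr}(\Psi\Sigma')/q)$. The last step uses AM–GM and $\mathrm{rank}\,\Psi\le q$.

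By (12), $\mathbb E\chi_j\le Cg_j$. By Markov's inequality, with probability at least $0.9$ we have both $\chi_0\le20C$ and $\sum_{j=1}^{M-1}\chi_j\le20Cg(M-1)$. On this event AM–GM gives $\prod_{j<M}\chi_j\le20C(20Cg)^{M-1}$. ∎

## Appendix D: Proofs of Theorems 2 and 4

Write $\Delta_M$ for $\Delta_M^{\rm b}$ or $\Delta_M^{\rm p}$, and now let $\bar n=\min\{N,\Delta_M/T\}$. Let $C_0$ be a large universal constant. If $T\bar n<C_0LR_\star$, then Lemma 3 proves the theorem. So assume

$$T\bar n\ge C_0LR_\star.\tag{13}$$

It suffices to prove a lower bound of order $T\bar n/L^2$.

### D.1 The parameter range

Let $\bar g=(\bar n/n_*)^2$. From (13) and $\bar n\le N$,

$$k^2\le\bar n\le N,\qquad\bar n^2\ge C_0^2L^2k^2N,\qquad\bar g\ge C_0^2L^2N/k^2.$$

The inequality $\bar n\le\Delta_M/T$ reads

$$\bar g^{M-1}\le\frac{Ndk}{\bar n^2}\quad\text{(batched)},\qquad\bar g^M\le\frac{Nd}{k\bar n}\quad\text{(pooling)}.\tag{14}$$

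In the pooling case, dividing by $\bar g$ gives $1\le\bar g^{M-1}\le dk/\bar n$. Thus $\bar n\le dk$ and $N\le\bar n^2/k^2\le d^2$. The first inequality of (14) then holds in this case too.

In both cases, that inequality and (13) give

$$1\le\bar g^{M-1}\le\frac d{C_0^2L^2k},\qquad T\ge\frac{d^2kN}{\bar n^2}\ge d.\tag{15}$$

Choose $n=\lfloor\bar n/(2\sqrt{C_3}L)\rfloor$. For large $C_0$ we have $1\le n\le N/2$, $n\asymp\bar n/L$ and $C_3g\le\bar g$. Let

$$\Lambda=C_3\bar g^{M-1}\le d,\qquad\lambda=en\Lambda.$$

By Lemma 7, with probability at least $0.9$, the logarithms of the eigenvalues of $I+K_M/n$ have average at most $\log\Lambda$. They are nonnegative, so at least a fraction $1/(1+\log\Lambda)$ of them are at most $1+\log\Lambda$. Hence the event

$$\mathcal S=\{K_M\text{ has at least }q/(2L)\text{ eigenvalues at most }\lambda\}$$

has probability at least $0.9$.

### D.2 From regret to estimation

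Let $\tilde z_t=(1,z_t)$ and $\Omega=\frac1T\sum_tz_tz_t^\top$. Define

$$\mathcal G=\Big\{\tfrac D4I\preceq G^\top G\preceq4DI,\quad\tfrac12I\preceq\tfrac1T\textstyle\sum_t\tilde z_t\tilde z_t^\top\preceq2I\Big\}.$$

The matrices $\tilde z_t\tilde z_t^\top$ have norm at most $8k$ and mean between $\frac89I$ and $I$. By the matrix Chernoff bound (Tropp, 2012, Theorem 1.1), the second condition fails with probability at most $2ke^{-cT/k}$. Together with (F2) and (15), this gives $\Pr(\mathcal G^c)\le(dNT)^{-20}$ for large $C_0$.

On $\mathcal G$ we have $\frac12\le\|\theta_t\|\le1$. Since $\theta_t=\mathrm{diag}(\frac12,\sigma G)\tilde z_t$, the matrix $\Theta$ has rank $k$ and Assumption 3 holds with $\nu=1/512$.

Convert each action into an estimate of $\sigma Gz_t$, and define its error:

$$\widehat\phi_{s,t}=\frac{x_{s,t}}{2\max\{a^0_{s,t},1/2\}},\qquad e_{s,t}=\widehat\phi_{s,t}-\sigma Gz_t.$$

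The map from actions to estimates is 3-Lipschitz on the unit ball. On $\mathcal G$ it sends $\theta_t/\|\theta_t\|$ to $\sigma Gz_t$. So (4) gives $\mathrm{Reg}\ge\frac1{36}\sum_{s,t}\|e_{s,t}\|^2$ on $\mathcal G$.

Since $\mathbb E\|e_{s,t}\|^4\lesssim1$, the event $\mathcal G^c$ contributes only $O((dNT)^{-9})$ to

$$\mathcal L=\sum_{s,t}\mathbb E\|e_{s,t}\|^2.$$

It therefore suffices to prove $\mathcal L\gtrsim T\bar n/L^2$.

Let $\mathcal E=\{\tau_M\le n\}$, which is determined by the transcript of $\mathcal V_M$. At least one of $\mathcal S\cap\mathcal G\cap\mathcal E^c$ and $\mathcal S\cap\mathcal G\cap\mathcal E$ has probability at least $0.4$.

### D.3 The last epoch starts late

Suppose $\Pr(\mathcal S\cap\mathcal G\cap\mathcal E^c)\ge0.4$, and work on this event. Then $n_M=n$. Let $\Pi$ project onto the eigenvectors of $K_M$ with eigenvalue at most $\lambda$, and let $m\ge q/(2L)$ be its rank.

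Each $\widehat\phi_{s,t}$ is a multiple of $x_{s,t}$ with coefficient in $[0,1]$. Hence

$$\frac1{nT}\sum_{s\le n}\sum_t\|\Pi G^\top\widehat\phi_{s,t}\|^2\le\frac{\mathrm{tr}(\Pi K_M)}n\le e\Lambda m.$$

On the other hand,

$$\frac1T\sum_t\|\Pi G^\top(\sigma Gz_t)\|^2\ge\frac{\sigma^2}2\Big(\frac D4\Big)^2m=\frac{Dm}{2048q}.$$

By (15), for large $C_0$ the second bound is at least four times the first. The triangle inequality and $\|G\|^2\le4D$ give

$$\sum_{s\le n}\sum_t\|e_{s,t}\|^2\gtrsim\frac{nTm}q\gtrsim\frac{nT}L.$$

Thus $\mathcal L\gtrsim T\bar n/L^2$ for both classes of algorithms.

### D.4 The last epoch starts early

Now suppose $\Pr(\mathcal S\cap\mathcal G\cap\mathcal E)\ge0.4$. Let $H=(\lambda I+K_M)^{-1}$. Then $H^2\preceq H_M/\lambda$, and on $\mathcal S$ we have $\mathrm{tr}H\ge q/(4L\lambda)$. We will show that for every $s>n$,

$$\ell_s:=\frac1T\sum_t\mathbb E\|e_{s,t}\|^2\gtrsim\frac{\bar n}{NL^2}.\tag{16}$$

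Since $n\le N/2$, summing (16) over $s$ proves the theorems.

**Batched algorithms.** On $\mathcal E$, the estimate $\widehat\phi_{s,t}$ is determined by the transcript of $\mathcal V_M$. Let $\chi$ be the indicator of $\mathcal E\cap\{\|G\|^2\le4D\}$. Applying (6) to $f=\chi HG^\top e_{s,t}$ gives

$$\sigma\,\mathbb E\big[\chi\,\mathrm{tr}(HG^\top G)\big]=\mathbb E\Big[\chi\,e_{s,t}^\top GH\big(\nabla\log\pi(z_t)+\sigma G^\top\xi_{M,t}\big)\Big].$$

The left side is $\gtrsim\sigma Dq/(L\lambda)$. Average over $t$, and apply Cauchy–Schwarz, (5) and Lemma 5:

$$\Big(\frac{\sigma Dq}{L\lambda}\Big)^2\lesssim\ell_s\,D\Big(\frac q{\lambda^2}+\frac{\sigma^2qL}\lambda\Big).$$

Since $\sigma^2Dq=1/64$, this gives $\ell_s\gtrsim L^{-2}(1+\sigma^2\lambda L)^{-1}$. By (14),

$$\sigma^2\lambda L\asymp\frac{\bar n\,\bar g^{M-1}}{dk}\le\frac N{\bar n}.$$

This proves (16), and Theorem 2 follows. ∎

**Pooling algorithms.** Here a task can keep learning $z_t$ during the last epoch, so we use the remaining uncertainty in $G$.

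For each $t$, consider the view that consists of $\mathcal V_M$ and, if $\mathcal E$ occurs, all later rounds of task $t$. Its transcript determines $\mathbf 1_{\mathcal E}\widehat\phi_{s,t}$. Let $\xi_t'$ be the noise sum of task $t$ in this view, so $\mathbb E\|\xi_t'\|^2\le N$.

Apply (8) with $\mathcal I=\{t\}$ and $X=\mathbf 1_{\mathcal E}\,e_{s,t}z_t^\top$. Then $\mathrm{div}^0(XH)=-\mathbf 1_{\mathcal E}\,\sigma D\,z_t^\top Hz_t$. With

$$\Xi=\Big(\sum_{t'}S_{M,t'}-G-\Upsilon\Big)H,$$

which does not depend on $t$, the identity becomes

$$\sigma D\,\mathbb E\big[\mathbf 1_{\mathcal E}z_t^\top Hz_t\big]=\mathbb E\Big[\mathbf 1_{\mathcal E}\,e_{s,t}^\top\big(\Xi z_t-S_{M,t}Hz_t+\sigma(z_t^\top Hz_t)\xi_t'\big)\Big].\tag{17}$$

Averaged over $t$, the left side is $\sigma D\,\mathbb E[\mathbf 1_{\mathcal E}\mathrm{tr}(H\Omega)]\gtrsim\sigma Dq/(L\lambda)$.

Put $\zeta=1+\sigma^4Tn\lambda L^2/D$. Each of the three vectors in parentheses in (17) has mean square $O(Dq\zeta/\lambda^2)$ on average over $t$:

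- Lemma 5 and (9) give $\mathbb E[\|\Xi\|_F^2\mid z]\lesssim Dq\zeta/\lambda^2$. Also $\frac1T\sum_t\|\Xi z_t\|^2\le\|\Omega\|\|\Xi\|_F^2$, and $\mathbb E\|\Omega\|\le2+8q\Pr(\mathcal G^c)\le3$.
- Lemma 5 with singleton sets gives $\frac1T\sum_t\mathbb E\|S_{M,t}Hz_t\|^2\lesssim\frac qT\cdot\sigma^4TnqL^2/\lambda$, and $q\le T$.
- The last vector has mean square at most $64\sigma^2q^2N/\lambda^2\lesssim Dq/\lambda^2$, because $N\le d^2$.

Cauchy–Schwarz now gives $(\sigma Dq/(L\lambda))^2\lesssim\ell_s\,Dq\zeta/\lambda^2$, so $\ell_s\gtrsim1/(L^2\zeta)$. Finally, by (14),

$$\zeta-1\asymp\frac{T\bar n^2\,\bar g^{M-1}}{d^3k^2}=\frac kd\,\bar g^M\le\frac N{\bar n}.$$

This proves (16), and Theorem 4 follows. ∎

## Appendix E: Proof of Corollary 5

As functions of $T$, both $\Delta_M^{\rm b}$ and $\Delta_M^{\rm p}$ are proportional to a power $T^a$ with $a\in[1/2,1]$. Their ratios to $\max\{kT\sqrt N,d\sqrt{kTN}\}$ are therefore largest at $T=d^2/k$, where both terms equal $d^2\sqrt N$. At this point $n_*=k^2$, and

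$$\frac{NT}{d^2\sqrt N}=\sqrt y,\qquad\frac{\Delta_M^{\rm b}}{d^2\sqrt N}=\Big(\frac x{y^{M-1}}\Big)^{\frac1{2M}},\qquad\frac{\Delta_M^{\rm p}}{d^2\sqrt N}=\Big(\frac x{y^{M-1/2}}\Big)^{\frac1{2M+1}}.$$

If $M\ge b+\log x/\log y$, the relevant ratio is at most one, and Theorem 1 or 3 gives the first claim. Rounding $T$ up changes these ratios by constant factors, so Theorems 2 and 4 give the second. ∎
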